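# On the Power of Overshooting for Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** From Nyström initialization, scaled gradient descent (ScaledGD) reaches a *weakly optimal* point of under-parametrized matrix factorization in one step (Li et al., 2024). Such a point can be far from a minimizer. We ask what weak optimality is good for, and show that it is a conservation law which makes step sizes close to 2 safe. With the constant step size $2-\sqrt\epsilon$, alternating ScaledGD finds a rank-one approximation of any rank-$d$ matrix within a factor $1+\epsilon$ of the best, in $O(\log(d/\epsilon)/\sqrt\epsilon)$ iterations. This is the rate of Krylov methods, obtained without a momentum term, a spectral gap, or any knowledge of the spectrum. Rank $r$ can be handled column by column. With an $r\times r$ correction to the preconditioner and increasing step sizes, the same iteration count suffices for all columns at once. Earlier acceleration guarantees for over-relaxed alternating updates are local and asymptotic.

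## 1 Introduction

Accelerating a factorized gradient method usually takes a momentum term that is tuned to the spectrum. This work shows that, from a suitable initialization, *it is enough to overshoot every step by almost a factor of two*.

Let $A\in\mathbb R^{m\times n}$ have rank $d>r$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_d$. We consider the under-parametrized problem
$$\min_{X\in\mathbb R^{m\times r},\;Y\in\mathbb R^{n\times r}}\ \tfrac12\|XY^\top-A\|_F^2. \tag{1}$$
Li et al. (2024) proposed the Nyström initialization $X=A\Omega$, $Y=0$, where $\Omega$ is Gaussian. They proved that one ScaledGD step of size 1 recovers $A$ when $d\le r$. When $d>r$, their Theorem 4 gives only *weak optimality*, that is, $Y^\top A^\dagger X=I_r$.

This says little about the error. Any $r$ singular triplets of $A$ form a weakly optimal pair. For $A=\operatorname{diag}(1,\frac12,\dots,\frac12)$ and $d\gg r$, the one-step output has nearly twice the optimal spectral error. We therefore ask:

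> *Is weak optimality of any use for reaching global optimality?*

It is. Alternating updates preserve weak optimality exactly, whatever the step size. This ties the norms of the factors to the spectrum of $A$, and an overshooting step then acts as momentum that tunes itself. Tab. 1 compares the resulting rates with earlier ones.

**Table 1.** Methods for the under-parametrized setting. Here $\Delta=1-\sigma_{r+1}^2/\sigma_r^2$ and $\mathcal L=\log\frac d{\epsilon\delta}$, where $\delta$ is the failure probability. ALS is alternating least squares.

| alg. | ref. | guarantee | spectral input | iterations |
|---|---|---|---|---|
| ScaledGD | Li et al. (2024) | weak optimality | none | 1 |
| ScaledGD, $r=1$ | Jedra and Shah (2025) | global | none | $\tilde O(1/\Delta)$ |
| same, with momentum | Jedra and Shah (2025) | local | gap | $\tilde O(1/\sqrt\Delta)$ |
| over-relaxed ALS | Oseledets et al. (2021) | local | rate of ALS | asymptotic |
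| momentum power method | De Sa et al. (2017) | global | $\sigma_{r+1}$ | $\tilde O(1/\sqrt\Delta)$ |
| block Krylov (growing basis) | Musco and Musco (2015) | global | none | $O(\log n/\sqrt\epsilon)$ |
| alternating ScaledGD | **Theorem 1** | global | none | $O(\mathcal L/\sqrt\epsilon)$ per column |
| same, corrected preconditioner | **Theorem 3** | global | none | $O(\mathcal L/\sqrt{\max\{\epsilon,\Delta\}})$ |

Our contributions are as follows.

- **Conservation and monotonicity.** Weak optimality is conserved, and no singular value of the residual ever increases. For $r=1$, no sequence of step sizes in $[1,2)$ can weaken the initial alignment with the leading singular vector.
- **Global acceleration with a constant step size.** The step size $2-\sqrt\epsilon$ attains the Krylov rate, with no dependence on the condition number. Step sizes bounded away from 2 do not.
- **Acceleration without deflation.** Changing the preconditioner by at most a factor of two gives an iteration count independent of $r$, using $O((m+n)r)$ memory.

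**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_j(\cdot)$ is the $j$th largest singular value. $[A]_r$ is a best rank-$r$ approximation, and $\mathbf 1_j$ is the $j$th coordinate vector. Throughout, $\epsilon,\delta\in(0,\frac14]$ and $C$ is a sufficiently large absolute constant.

### 1.1 Related works

**Scaled and over-relaxed updates.** ScaledGD is analyzed by Tong et al. (2021) and, in alternating form, by Jia et al. (2023). For (1), alternating ScaledGD with a step size above 1 is over-relaxed ALS, a device used for matrix completion by Wen et al. (2012). The closest work is that of Oseledets et al. (2021). For general strongly convex losses, they prove local convergence near nondegenerate minimizers and derive the asymptotically best relaxation from Young's theorem. Jedra and Shah (2025) prove global linear convergence of symmetric rank-one ScaledGD with deflation. Their acceleration theorem is local.

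**Polynomial acceleration.** The link between over-relaxation and Chebyshev iteration for linear systems is classical (Golub and Varga, 1961). Chebyshev and momentum eigensolvers take a spectral parameter (De Sa et al., 2017) or estimate one as they run (Rutishauser, 1969; Rabbani et al., 2021; Austin et al., 2024). The method of Sec. 3 also generates a three-term polynomial filter, and is a relative of these. Gap-free accelerated rates are known for block Krylov iteration (Musco and Musco, 2015) and for deflation with an accelerated eigensolver (Allen-Zhu and Li, 2016). We do not improve on the Krylov iteration count. We show that a descent method on the two factors attains it.

**Integrable maps.** At step size 2, the rank-one iteration is a limiting case of the discrete Garnier system (Suris, 1994). The determinant in our potential is modeled on Uhlenbeck's integrals for the Neumann system (see Moser, 1980). Our proofs use no result from that theory.

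## 2 The power of overshooting for one column at a time

### 2.1 Preliminaries

**Alternating ScaledGD.** List the factors in the order in which they are computed: $W_{-1}=0,\ W_0=A\Omega,\ W_1,\dots$. Even indices are values of $X$ and odd indices are values of $Y$. Let $A_t=A^\top$ for even $t$ and $A_t=A$ for odd $t$, and let $G_t=W_t^\top W_t$. Iteration $t\ge0$ is
$$W_{t+1}=W_{t-1}-\underbrace{(W_{t-1}W_t^\top-A_t)W_t}_{\text{gradient}}\,D_t^{-1}. \tag{2}$$
ScaledGD with step size $\eta_t$ is the choice $D_t=G_t/\eta_t$. We always take $\eta_0=1$, so iteration 0 is the step of Li et al. They update both factors simultaneously afterwards, whereas we keep alternating. The two orders agree when all step sizes equal 1.

Up to transposition, the residual after iteration $t$ is $R_t=A_t-W_{t+1}W_t^\top$.

Let $A=U\Sigma V^\top$ be the compact SVD. The factors stay in the ranges of $U$ and $V$. In the analysis we therefore take $A=\Sigma\in\mathbb R^{d\times d}$ and a standard Gaussian $\Omega\in\mathbb R^{d\times r}$. Rescaling $A$ or $\Omega$ does not affect relative errors.

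**Lemma 1 (Conservation).** *Suppose that $W_0$ has rank $r$, $D_0=G_0$, and each $D_t$ is symmetric with $D_t\succeq G_t/2$. Then $W_t^\top\Sigma^{-1}W_{t+1}=I_r$ for all $t\ge0$, so every iterate is well defined and weakly optimal. Each $\sigma_j(R_t)$ is nonincreasing in $t$, and it is unchanged by a step with $D_t=G_t/2$.*

Step size 2 thus moves the iterates without dissipation, and $2-\eta_t$ plays the role of friction.

### 2.2 Overshooting in the rank-one setting

Let $r=1$, and write $w_t,\omega$ for $W_t,\Omega$. The next two lemmas assume
$$\sigma_1=1,\qquad |\omega_1|\ge\mu\|\omega\|>0,\qquad \eta_0=1,\qquad \eta_t\in[1,2).$$
They are deterministic, so the step sizes may depend on the trajectory.

Recursion (2) defines polynomials $p_t$ with $w_t=p_t(\Sigma)\Sigma\omega$. Their coefficients depend nonlinearly on $\omega$. The danger of overshooting is that a root of $p_t$ might reach $\sigma_1$ and cancel the leading direction. This never happens.

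**Lemma 2 (Alignment is never lost).** *For all $t\ge0$ we have $p_t(1)>0$, and $q_t:=p_t/p_t(1)$ satisfies $\|q_t(\Sigma)\omega\|\le\|\omega\|$.*

The other directions are filtered out at the rate of the friction.

**Lemma 3 (Filtering).** *For each $K\ge1$ there is a constant $C_K$ with the following property. Let $0<\gamma\le s\le1$ and $0<\tau\le1$. Suppose that $\gamma\le2-\eta_t\le Ks$ for $t_0\le t<t_1$, where*
$$t_1-t_0\ge \frac{C_K}{\gamma}\log\frac2{\mu\gamma\tau}.$$
*Then $|q_{t_1}(\sigma_j)\omega_j|\le\tau\|\omega\|$ whenever $\sigma_j^2\le1-s^2$.*

The proof has two phases. In the first, a potential built from $\det(I-R_tR_t^\top)$ forces $\|w_t\|\|w_{t+1}\|$ close to $\sigma_1$. In the second, the iteration is a small perturbation of a correctly scaled momentum method.

**Column-wise ScaledGD.** Set $A^{(0)}=A$. For $k=1,\dots,r$, run rank-one ScaledGD on $A^{(k-1)}$ from a fresh Nyström initialization, with step sizes
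$$\eta_0=1,\qquad \eta_1=\dots=\eta_{T-1}=2-\sqrt\epsilon,\qquad\eta_T=1 .$$
Append the final factors $x,y$ to $X,Y$, and put $A^{(k)}=A^{(k-1)}-xy^\top$.

**Theorem 1 (Krylov rate).** *Let $T\ge C\mathcal L/\sqrt\epsilon$. With probability at least $1-\delta$, column-wise ScaledGD ensures*
$$\sigma_j(A-XY^\top)\le(1+\epsilon)\,\sigma_{r+j}(A)\qquad\text{for every }j\ge1 .$$
*In particular, its error is within a factor $1+\epsilon$ of optimal in every unitarily invariant norm.*

For $r=1$, Bakshi and Narayanan (2023, Theorem 1.1) show that any randomized algorithm needs $\Omega(\log n/\sqrt\epsilon)$ matrix-vector products to come within $1+\epsilon$ in spectral norm, once $n$ is polynomially large in $1/\epsilon$. In that regime Theorem 1 is optimal up to a constant.

**The role of initialization.** Both halves of Nyström initialization enter the proof. The unit step from $Y=0$ establishes the conservation law and gives $\|R_0\|<\sigma_1$. The sketch $X=A\omega$ makes the initial potential at least $\log(\omega_1^2/\|\omega\|^2)$ for every spectrum, which is why no condition number appears.

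Our next result shows that the step size has to approach 2.

**Theorem 2 (Moderate steps do not accelerate).** *Let $0<\gamma\le1$, $\epsilon\le\gamma^2/288$, $r=1$ and $A=\operatorname{diag}(1,\sqrt{1-18\epsilon})$. With probability at least $1/2$, all step sizes $\eta_t\in[1,2-\gamma]$ with $\eta_0=1$ give $\|R_t\|>(1+\epsilon)\sigma_2$ for every $t\le\gamma/(180\epsilon)$.*

## 3 The power of overshooting for all columns at once

### 3.1 A corrected preconditioner

For $r>1$ the matrices $G_t$ need not commute, so the span of $W_t$ is no longer described by one polynomial. We restore that description by running (2) with $\eta_t\in[1,2)$, $D_0=G_0$, and
$$D_t=G_t-b_tD_{t-1}^{-1},\qquad b_t=(1-1/\eta_t)\,\lambda_{\min}(G_tD_{t-1})\qquad(t\ge1). \tag{3}$$
This $b_t$ is the largest number for which $D_t\succeq G_t/\eta_t$. Hence $G_t/\eta_t\preceq D_t\preceq G_t$, and Lemma 1 applies. For $r=1$, (3) is exactly ScaledGD. In general it adds $O(r^3)$ operations per iteration.

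**Lemma 4 (Reduction to rank one).** *Let $p_0=1$, $p_1(\sigma)=\sigma$, $p_{t+1}=\sigma p_t-b_tp_{t-1}$, and $\Phi_t=p_t(\Sigma)\Sigma\Omega$. Then $W_t$ and $\Phi_t$ have the same range. For every $c\in\mathbb R^r\setminus\{0\}$, positive multiples of the vectors $\Phi_tc$ form a rank-one ScaledGD trajectory with sketch $\Omega c$ and step sizes $\eta_t(c)\in[1,\eta_t]$. For each $t$, some $c$ has $\eta_t(c)=\eta_t$.*

The step sizes $\eta_t(c)$ are not under our control. This is why Lemmas 2 and 3 allow arbitrary sequences.

### 3.2 Global convergence

**Theorem 3 (Krylov rate without deflation).** *With probability at least $1-\delta$ over the Nyström initialization, the iterates of (2)–(3) satisfy*
$$\|R_t\|\le(1+\epsilon)\|A-[A]_r\|\quad\text{and}\quad\|R_t\|_F\le(1+\epsilon)\|A-[A]_r\|_F$$
*in each of the following cases.*

*i) (Constant step size.) $\eta_t=2-\sqrt\epsilon$ after the first step, and $t\ge C\mathcal L\log(1/\epsilon)/\sqrt\epsilon$.*

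*ii) (Increasing step size.) $\eta_t=2-\frac L{t+L}$ for an integer $L\ge C\mathcal L$, and $t\ge4L/\sqrt{\max\{\epsilon,\Delta\}}$.*

The schedule in ii) depends on the accuracy only through a logarithm. When there is a gap, it needs $O(\mathcal L/\sqrt\Delta)$ iterations without being given $\Delta$.

## 4 Concluding remarks and discussions

Weak optimality is a poor certificate of accuracy but a useful invariant. Once established, it allows step sizes arbitrarily close to the stability limit, and these improve the complexity from order $1/\epsilon$ to order $1/\sqrt\epsilon$, up to logarithms.

**Future directions.** For joint updates of $r>1$ columns with the uncorrected preconditioner, we prove only Lemma 1. We leave open whether that iteration also accelerates globally. Our analysis assumes exact arithmetic and the loss (1). Stochastic gradients, as used for low-rank adapters, would require an approximate conservation law.

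# Supplementary Document

## A Missing proofs for the column-wise setting

### A.1 Proof of Lemma 1

Let $Q=W_t^\top\Sigma^{-1}W_{t-1}$. Update (2) gives
$$W_t^\top\Sigma^{-1}W_{t+1}=Q+(I-Q)G_tD_t^{-1}.$$
For $t=0$ we have $Q=0$ and $D_0=G_0$. For $t\ge1$ we have $Q=I$ by induction. In both cases the right side is $I$, so $W_{t+1}$ has rank $r$. Update (2) also gives
$$R_t=R_{t-1}^\top S_t,\qquad S_t=I-W_tD_t^{-1}W_t^\top . \tag{4}$$
The symmetric matrix $S_t$ has eigenvalues in $[-1,1]$, and it is a reflection if $D_t=G_t/2$. ∎

### A.2 Identities for rank-one trajectories

This subsection holds for any $\omega\ne0$ and any scaling of $\Sigma$. Put
$$\beta_t=\eta_t-1,\qquad\gamma_t=2-\eta_t,\qquad x_t=\frac{w_t}{\|w_t\|},\qquad\nu_t=\|w_t\|\|w_{t+1}\| .$$
Since $w_{t+1}=\eta_t\Sigma w_t/\|w_t\|^2-\beta_tw_{t-1}$, we have
$$\nu_tx_{t+1}=\eta_t\Sigma x_t-\beta_t\nu_{t-1}x_{t-1}, \tag{5}$$
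where the last term is absent for $t=0$. Let $e_0=0$ and $e_t=\nu_{t-1}\Sigma^{-1}x_{t-1}-x_t$ for $t\ge1$. *Weak optimality says precisely that $e_t\perp x_t$.* By (5),
$$\nu_{t-1}x_{t-1}=\Sigma(x_t+e_t),\qquad \nu_tx_{t+1}=\Sigma(x_t-\beta_te_t). \tag{6}$$
Here and below, identities containing the index $t-1$ are for $t\ge1$. Define
$$k_t=\|e_t\|^2,\qquad P_t=\|\Sigma^{-1}x_t\|^{-2},\qquad\theta_t=\|\Sigma^{-1}w_t\|^{-2}\,\|\Sigma^{-1}w_{t+1}\|^{-2}.$$
Multiplying (6) by $\Sigma^{-1}$ and taking norms yields
$$\theta_{t-1}=\frac{P_t}{1+k_t},\qquad\theta_t=\frac{P_t}{1+\beta_t^2k_t},\qquad\nu_t^2=\frac{P_tP_{t+1}}{\theta_t}. \tag{7}$$
Consequently,
$$\theta_{t-1}\le\theta_t\le P_t,\qquad \nu_t^2\ge\theta_t,\qquad\frac1{\theta_t}=\frac{\beta_t^2}{\theta_{t-1}}+\frac{1-\beta_t^2}{P_t}. \tag{8}$$

### A.3 Proof of Lemma 2

Coordinates with $\sigma_j=1$ remain proportional to one another, so we may merge them into one. This leaves $p_t$, $\|\omega\|$ and the scalars of A.2 unchanged, and does not decrease $|\omega_1|$. We may thus assume that $\omega_1>0$ and $\sigma_j<1$ for $j>1$. As $P_t\le1$, the sequence $H_t:=1-\theta_t\in[0,1)$ is nonincreasing, and
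$$1-H_t\le\nu_t^2\le(1-H_t)^{-1}. \tag{9}$$

Let $J_t=\Sigma^{-2}-I+x_tx_t^\top\succeq0$. By (6),
$$R_t=\Sigma(I-x_tx_t^\top+\beta_te_tx_t^\top),\qquad R_{t-1}^\top=\Sigma(I-x_tx_t^\top-e_tx_t^\top).$$
Therefore
$$I-R_tR_t^\top=\Sigma(J_t-\beta_t^2e_te_t^\top)\Sigma,\qquad I-R_{t-1}^\top R_{t-1}=\Sigma(J_t-e_te_t^\top)\Sigma .$$
Also $\det(\Sigma J_t\Sigma)=x_{t,1}^2\prod_{j>1}(1-\sigma_j^2)$. Since $x_{0,1}>0$, we get $J_0\succ0$ and $\|R_0\|<1$. Lemma 1 then gives $\|R_t\|<1$ for all $t$. Hence $J_t\succ e_te_t^\top$, which implies $x_{t,1}\neq0$ and $\chi_t:=e_t^\top J_t^{-1}e_t<1$.

Define $F_t=\det(I-R_tR_t^\top)/\prod_{j>1}(1-\sigma_j^2)$. The matrix determinant lemma gives
$$F_{t-1}=x_{t,1}^2(1-\chi_t),\qquad F_t=x_{t,1}^2(1-\beta_t^2\chi_t). \tag{10}$$
So $F_t$ is nondecreasing and $F_t\le x_{t,1}^2$.

Let $u_t=e_{t,1}/x_{t,1}$. The vector $v=\mathbf 1_1/x_{t,1}-P_tx_t$ satisfies $e_t^\top v=u_t$ and
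$$v^\top J_tv=P_t(1-P_t)+(1-P_t)^2=1-P_t\le H_t .$$
Cauchy–Schwarz in the inner product given by $J_t$ shows that
$$u_t^2\le\chi_tH_t<1. \tag{11}$$
By (6), $\nu_tx_{t+1,1}=(1-\beta_tu_t)x_{t,1}$. Thus $x_{t,1}>0$ and $p_t(1)>0$ for all $t$.

Finally, put $y_t=\Sigma^{-1}x_t$, so that $q_t(\Sigma)\omega=\omega_1y_t/y_{t,1}$. Then
$$\frac{y_{t,1}^2}{\|y_t\|^2}=x_{t,1}^2P_t\ge F_t\theta_t\ge F_0\theta_0=\frac{\omega_1^2}{\|\omega\|^2}\ge\mu^2, \tag{12}$$
which proves the lemma. ∎

We record two consequences. First, $y_{t,1}\le1\le\|y_t\|$, so (12) gives $y_{t,1}\ge\mu$ and $\|y_t\|\le1/\mu$. Second, dividing the recursion for $p_{t+1}$ by $p_{t+1}(1)$ and using (6) gives
$$q_{t+1}-q_t=\tilde\beta_t(q_t-q_{t-1})+(1+\tilde\beta_t)(\sigma-1)q_t,\qquad\tilde\beta_t=\frac{\beta_t(1+u_t)}{1-\beta_tu_t}\ge0, \tag{13}$$
with $q_0=1$ and $\tilde\beta_0=0$.

### A.4 Proof of Lemma 3

We keep the notation of A.3. A constant $\alpha\in(0,\frac12]$, depending only on $K$, will be fixed in Phase 2.

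**Phase 1 (reaching $H_t\le\alpha\gamma s$).** While $H_t>0$, define the potential
$$\Lambda_t=\log(F_t\theta_t/H_t).$$
Let $\hat k_t=k_t/(1+k_t)$. We use $\log z\ge1-1/z$ and $1-\beta_t^2\ge\gamma_t$. By (10) and (11),
$$\log(F_t/F_{t-1})\ge\gamma_t\chi_t\ge\gamma_tu_t^2/H_{t-1}.$$
By (7),
$$\log\frac{\theta_t/H_t}{\theta_{t-1}/H_{t-1}}=\log\frac{1-P_t+k_t}{1-P_t+\beta_t^2k_t}\ge\frac{\gamma_tk_t}{1-P_t+k_t}=\frac{\gamma_t\hat k_t}{H_{t-1}} .$$
With $E_t=\hat k_t+u_t^2$, these add up to
$$\Lambda_t-\Lambda_{t-1}\ge\gamma_tE_t/H_{t-1}. \tag{14}$$

Next we show that $E_t$ cannot stay small. The first coordinates of (6) give
$$\nu_t^2=(1-\beta_tu_t)(1+u_{t+1})\le4.$$
By (7), $\theta_t\ge\nu_t^2(1-\hat k_t)(1-\hat k_{t+1})\ge\nu_t^2-4\hat k_t-4\hat k_{t+1}$. Expanding $1-\nu_t^2$, we obtain
$$H_t\le u_t-u_{t+1}+\gamma_t|u_t|+4E_t+4E_{t+1}. \tag{15}$$

Let $\ell=\lceil100K/(\alpha\gamma)\rceil$. Consider a window $[i,i+\ell]\subset[t_0,t_1)$ with $H_{i+\ell}>\alpha\gamma s$, and put $h=H_i$. We claim that $\Lambda_{i+\ell}-\Lambda_i\ge\log2$.

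Suppose not. Since $F_t\theta_t$ is nondecreasing, $H_t\ge h/2$ throughout the window. By (14), $\sum_{t=i+1}^{i+\ell}\gamma_tE_t\le h$. Sum (15) over $i<t<i+\ell$, and use (11) and Cauchy–Schwarz:
$$(\ell-1)\frac h2\le2\sqrt h+\sqrt{\ell Ksh}+\frac{8h}\gamma .$$
Dividing by $h\ge\alpha\gamma s\ge\alpha\gamma^2$ gives
$$\frac{\ell-1}2\le\frac2{\sqrt\alpha\,\gamma}+\sqrt{\frac{\ell K}{\alpha\gamma}}+\frac8\gamma\le\frac\ell5 .$$
This is a contradiction, which proves the claim.

By (12), $\Lambda_t\ge\log\mu^2$. As long as $H_t>\alpha\gamma s$, we also have $\Lambda_t\le\log\frac1{\alpha\gamma^2}$. So $H_t\le\alpha\gamma s$ holds within $O_K(\gamma^{-1}\log\frac2{\mu\gamma})$ iterations after $t_0$, and at all later times.

**Phase 2 (linear decay).** Fix $j$ with $\sigma_j=\cos\phi$ and $\sin\phi\ge s$. Put
$$h_t=y_{t,j},\qquad z_t=\Big(h_t,\ \frac{h_{t+1}-h_t\cos\phi}{\sin\phi}\Big)^{\!\top}.$$
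Then $|h_t|,|h_{t+1}|\le\|z_t\|\le3/(\mu\gamma)$. After Phase 1, (5) and (9) give
$$h_{t+1}=(1+\beta_t)h_t\cos\phi-\beta_th_{t-1}+O(\alpha\gamma s)h_t+O(\alpha\gamma s)h_{t-1},$$
with absolute implied constants. Equivalently, $z_t=(T_t+T_t')z_{t-1}$, where $\|T_t'\|\le C\alpha\gamma$ and
$$T_t=\begin{pmatrix}1&0\\0&\beta_t\end{pmatrix}\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix}. \tag{16}$$

Each $T_t$ has norm at most 1. By Lemma 6, a product of $\ell'=\lceil100K/\gamma\rceil$ consecutive $T_t$ has norm at most $1/2$. Choose $\alpha=\alpha(K)$ so that $(1+C\alpha\gamma)^{\ell'}\le5/4$. Then $\ell'$ perturbed steps multiply $\|z_t\|$ by at most $\frac12+\frac14$, and fewer steps multiply it by at most $5/4$.

For $C_K$ large enough this gives $|y_{t_1,j}|\le\|z_{t_1-1}\|\le\tau\mu$. Since $y_{t_1,1}\ge\mu$, we conclude that $|q_{t_1}(\sigma_j)\omega_j|\le\tau\|\omega\|$. ∎

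### A.5 Proof of Theorem 1

Consider stage $k$ in the singular coordinates of $A^{(k-1)}$, scaled to have norm 1. Given the past, $\omega$ is standard Gaussian of dimension at most $d$. So with probability at least $1-\delta$, every stage has $|\omega_1|\ge\mu\|\omega\|$ with $\mu=(\delta/d)^{O(1)}$.

Apply Lemma 3 with $K=1$, $s=\gamma=\sqrt\epsilon$, $t_0=1$, $t_1=T$ and $\tau=\mu\epsilon/d^2$. It gives
$$|q_T(\sigma_j)\omega_j/\omega_1|\le\epsilon/d^2\qquad\text{whenever }\sigma_j^2\le1-\epsilon.$$
The final unit step gives $R_T=\Sigma(I-x_Tx_T^\top)$. Each stage therefore lowers the rank by one and does not increase the spectral norm. In particular, the theorem holds when $r+j>d$.

Fix $r<i\le d$ and put $a_k=\sigma_{i-k}^2(A^{(k)})$. At stage $k$ there are two cases.

- If $a_{k-1}<(1-\epsilon)\|A^{(k-1)}\|^2$, then Lemma 7, applied with rank one and $1+\rho=1/(1-\epsilon)$, gives $a_k\le(1+\epsilon^2/d^2)a_{k-1}$.
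- Otherwise, $a_r\le\|A^{(r)}\|^2\le\|A^{(k-1)}\|^2\le a_{k-1}/(1-\epsilon)$.

Use the first bound until the second case occurs, if it ever does. This yields
$$a_r\le\frac{(1+\epsilon^2/d^2)^r}{1-\epsilon}\,a_0\le(1+\epsilon)^2\sigma_i^2(A).\qquad∎$$

### A.6 Proof of Theorem 2

Here $\Delta=1-\sigma_2^2=18\epsilon\le\gamma^2/16$. Assume $|\omega_2|\ge|\omega_1|>0$, which has probability $1/2$. Since $H_t\le H_0\le\Delta$, (11) gives $|u_t|\le\gamma/4$. Hence
$$1-\tilde\beta_t=\frac{\gamma_t-2\beta_tu_t}{1-\beta_tu_t}\ge\frac{2\gamma}5 .$$
Lemma 2 gives $|q_t(\sigma_2)|\le1$. Induction in (13) then shows that $|q_{t+1}(\sigma_2)-q_t(\sigma_2)|\le5\Delta/\gamma$.

For $t\le\gamma/(10\Delta)$ it follows that $q_t(\sigma_2)\ge1/2$. Thus $x_{t,2}^2/x_{t,1}^2\ge15/64$, and so $x_{t,2}^2>1/6$. Finally,
$$\|R_t\|^2\ge\|\Sigma(I-x_tx_t^\top)\|^2=\sigma_2^2+\Delta x_{t,2}^2>(1+3\epsilon)\sigma_2^2>(1+\epsilon)^2\sigma_2^2.\qquad∎$$

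## B Missing proofs for the joint setting

### B.1 Proof of Lemma 4

Under (3), update (2) reads $W_{t+1}=(\Sigma W_t-b_tW_{t-1}D_{t-1}^{-1})D_t^{-1}$. By induction, $W_t=\Phi_t\Psi_t$, where $\Psi_0=I$ and $\Psi_{t+1}=\Psi_tD_t^{-1}$. Using Lemma 1,
$$N_t:=\Phi_t^\top\Phi_t=\Psi_t^{-\top}G_t\Psi_t^{-1},\qquad M_t:=\Phi_t^\top\Sigma^{-1}\Phi_{t+1}=\Psi_t^{-\top}D_t\Psi_t^{-1}.$$
The recursion for $p_t$ gives $M_t=N_t-b_tM_{t-1}$.

Write $N_t(c)=c^\top N_tc$ and $M_t(c)=c^\top M_tc$, and set $\eta_t(c)=N_t(c)/M_t(c)$. The bounds on $D_t$ give $\eta_t(c)\in[1,\eta_t]$. The upper value is attained because $D_t-G_t/\eta_t$ is singular.

Let $a_0=1$, $a_{t+1}=1/(a_tM_t(c))$ and $w_t=a_t\Phi_tc$. Then
$$\frac{a_{t+1}}{a_t}=\frac{\eta_t(c)}{\|w_t\|^2},\qquad b_t\frac{a_{t+1}}{a_{t-1}}=\frac{b_tM_{t-1}(c)}{M_t(c)}=\eta_t(c)-1 .$$
So $w_t$ obeys the rank-one ScaledGD recursion with step sizes $\eta_t(c)$. ∎

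We write $\nu_t(c),P_t(c),\theta_t(c)$ for the quantities of A.2 along this trajectory, and set $\zeta_t(c)=2/\eta_t(c)-1\in(0,1]$. Suppressing the argument $c$, we have $\nu_t^2=N_tN_{t+1}/M_t^2$, $1+\zeta_t=2M_t/N_t$, and $1-\zeta_{t+1}=2b_{t+1}M_t/N_{t+1}$. All the trajectories are therefore coupled through
$$\nu_t^2(c)\,\big(1+\zeta_t(c)\big)\big(1-\zeta_{t+1}(c)\big)=4b_{t+1}\qquad\text{for every }c\ne0. \tag{17}$$

### B.2 Proof of Theorem 3

Scale $A$ so that $\sigma_r=1$. Let $\Omega_1$ be the top $r\times r$ block of $\Omega$, and let $Z=\Omega\Omega_1^{-1}$. With probability at least $1-\delta$,
$$\|Z\|_F\le B\quad\text{and}\quad|Z_{jr}|\ge1/B\ \text{ for all }j>r,\qquad\text{where }B=(d/\delta)^{O(1)}.$$
Indeed, the norm of each column of $\Omega_1^{-1}$ has the law of $1/|\mathcal N(0,1)|$, and $\mathbb E\|\Omega\|_F^2=dr$. Given $\Omega_1$, each $Z_{jr}$ with $j>r$ is Gaussian with standard deviation at least $1/\|\Omega_1\|$. A union bound gives the claim, and we work on this event from now on.

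**A reference trajectory.** Let $c_*=\Omega_1^{-1}\mathbf 1_r$. Its sketch $Z\mathbf 1_r$ vanishes in the first $r-1$ coordinates and equals 1 in coordinate $r$. After deleting the first $r-1$ coordinates, A.3 and A.4 apply to this trajectory with $\mu=1/B$. For $q_t=p_t/p_t(1)$, Lemma 2 and (13) give
$$|q_t(\sigma_j)|\le B^2\quad(j>r),\qquad 1\le q_t(\sigma)\le q_{t+1}(\sigma)\quad(\sigma\ge1). \tag{18}$$

Let $\Theta_t=\inf_{c\ne0}\theta_t(c)$. It is nondecreasing by (8). Moreover $\Theta_0\ge B^{-2}$, because $\|\Sigma\Omega c\|\ge\|\Omega_1c\|\ge\|\Omega c\|/B$.

**Lemma 5 (One epoch).** *Suppose that $\eta_t$ is nondecreasing and $\sqrt\epsilon/4\le\gamma\le s\le1$. Suppose also that $\gamma\le2-\eta_t\le s$ on $[t_0,t_1]$, where $t_1-t_0\ge C\mathcal L/\gamma$. If $\Theta_{t_0}\ge1-s^2$, then $\Theta_{t_1}\ge1-s^2/4$. If in addition $s^2\le\max\{\epsilon,\Delta\}$, then both error bounds of Theorem 3 hold for all $t\ge t_1$.*

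*Proof.* **Step 1. The reference trajectory takes large steps.** We claim that
$$\gamma\le2-\eta_t(c_*)\le6s\qquad\text{for }t_0+1/s\le t\le t_1. \tag{19}$$
The lower bound follows from Lemma 4. For the upper bound we may assume $s<1/6$.

Let $t_0\le t<t_1$ and choose $c$ with $\eta_{t+1}(c)=\eta_{t+1}$. Then $\zeta_{t+1}(c)\le s$, and $\zeta_t(c)\ge\zeta_{t+1}(c)$ because $\eta_t(c)\le\eta_t\le\eta_{t+1}$. By (8) and (17), $4b_{t+1}\ge(1-s^2)^2$.

Now apply (17) and (9) to $c_*$. Writing $\zeta_t=\zeta_t(c_*)$, we get
$$(1+\zeta_t)(1-\zeta_{t+1})\ge(1-s^2)^3\ge1-4s^2,$$
which rearranges to
$$\zeta_{t+1}-2s\le\frac{(1-2s)(\zeta_t-2s)}{1+\zeta_t}.$$
So $\xi_t=\max\{\zeta_t-2s,0\}$ satisfies $\xi_{t+1}\le\xi_t/(1+\xi_t)$, and hence $\xi_{t_0+i}\le1/(i+1)$. For $t\ge t_0+1/s$ this gives $\zeta_t\le3s$. Since $2-\eta_t(c_*)\le2\zeta_t$, (19) follows.

**Step 2. The filter separates the spectrum.** Let $\tau=\epsilon/(20dB^3)$. We claim that for $t$ in the second half of $[t_0,t_1]$,
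$$|q_t(\sigma_j)|\le\tau\ \text{ if }\sigma_j^2\le1-\tfrac{s^2}{16},\qquad q_t(\sigma_j)\ge\tfrac1\tau\ \text{ if }\sigma_j^2\ge1+\tfrac{s^2}{16}. \tag{20}$$
The first bound follows from (19) and Lemma 3, applied to $c_*$ with parameters $\gamma/4$, $s/4$, $K=24$ and $\tau/B^2$.

For the second, (11) gives $|u_t|\le s$ along the reference trajectory. With (19), this implies $\tilde\beta_t\ge\bar\beta:=\max\{1-8s,0\}$. Also $\sigma_j-1\ge s^2/40$. By (13) and (18), the values at $\sigma_j$ satisfy
$$q_{t+i+1}-q_{t+i}\ge\frac{s^2}{40}\,(1+\bar\beta+\dots+\bar\beta^{\,i})\,q_t$$
within the range of (19). Sum over $0\le i<\lceil1/s\rceil$. If $s\le1/16$, every power of $\bar\beta$ that occurs is at least $e^{-16}$. If $s>1/16$, keep only the term $i=0$. In both cases $q_t(\sigma_j)$ grows by an absolute factor larger than 1 every $\lceil1/s\rceil\le2/\gamma$ iterations. This proves (20).

**Step 3. Every trajectory improves.** Normalize $c$ so that $\|\Omega_1c\|=1$, and let $g=q_t(\Sigma)\Omega c$. By (18), $\|\Sigma g\|\ge1$. In the second half of the epoch, (20) gives
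$$\frac1{P_t(c)}=\frac{\|g\|^2}{\|\Sigma g\|^2}\le\frac1{1-s^2/16}+\tau^2B^2\le1+\frac{s^2}8 .$$
By the last identity in (8), the positive part of $1/\theta_t(c)-1-s^2/8$ is then multiplied by at most $1-\gamma$ in each iteration. It starts below $B^2$, so it ends below $s^2/8$. Therefore $\Theta_{t_1}\ge1-s^2/4$.

**Step 4. The residual.** Assume $s^2\le\max\{\epsilon,\Delta\}$, and let $t$ be in the second half of the epoch. If $l\le r<j$ and $\sigma_l^2>(1+s^2)\sigma_j^2$, then (20) applies to at least one of $l$ and $j$. Together with (18), this gives $|Z_{jl}\,q_t(\sigma_j)/q_t(\sigma_l)|\le B^3\tau$.

Let $\Pi_t$ be the orthogonal projector onto the range of $W_t$, and apply Lemma 7 with $\rho=s^2$. Either $\rho\le\epsilon$, or $\rho\le\Delta$ and the last sentence of that lemma applies. In both cases,
$$\|\Sigma(I-\Pi_t)\|_\bullet^2\le(1+\tfrac32\epsilon)\,\mathrm{OPT}^2 .$$
Here $\|\cdot\|_\bullet$ is the spectral or the Frobenius norm, and $\mathrm{OPT}=\|A-[A]_r\|_\bullet$.

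On the range of $W_t$, the matrix $S_t$ in (4) has eigenvalues in $[-\beta_t,0]$, where $\beta_t=\eta_t-1$. On the orthogonal complement it is the identity. So $S_t^2\preceq\beta_t^2I+(1-\beta_t^2)(I-\Pi_t)$. Since $R_{t-1}^\top(I-\Pi_t)=\Sigma(I-\Pi_t)$, it follows that
$$\|R_t\|_\bullet^2\le\beta_t^2\|R_{t-1}\|_\bullet^2+(1-\beta_t^2)(1+\tfrac32\epsilon)\,\mathrm{OPT}^2 .$$
Lemma 7 with $q=1$, $\rho=0$ and $\tau=B$ gives $\|R_0\|_\bullet^2\le(1+d^2B^2)\mathrm{OPT}^2$, and the residual never grows, by Lemma 1. As $\beta_t^2\le1-\gamma$, we obtain $\|R_t\|_\bullet^2\le(1+2\epsilon)\mathrm{OPT}^2$ for all $t\ge t_1$. ∎

**Completing the proof.** The hypothesis $\Theta_0\ge1-s^2$ is trivial for $s=1$, so we can chain epochs starting from $t=0$.

For i), take $\gamma=\sqrt\epsilon$ and consecutive epochs of length $\lceil C\mathcal L/\gamma\rceil$. In epoch $k\ge0$ use $s=\max\{2^{-k},\gamma\}$. We reach $s^2=\epsilon$ after $O(\log(1/\epsilon))$ epochs.

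For ii), let epoch $k$ consist of the times with $2^kL\le t+L\le2^{k+1}L$. Use $s=2^{-k}$ and $\gamma=s/2$, so that the epoch has length $L/(2\gamma)$. Stop at the first $k$ with $s^2\le\max\{\epsilon,\Delta\}$. Up to and including that epoch, $s>\frac12\sqrt{\max\{\epsilon,\Delta\}}$, so $\gamma\ge\sqrt\epsilon/4$. The last epoch ends before time $2L/s\le4L/\sqrt{\max\{\epsilon,\Delta\}}$. ∎

## C Other useful lemmas

**Lemma 6.** *Let $K\ge1$, $0<\gamma\le s\le\sin\phi$, and $\beta_t=1-\gamma_t\ge0$ with $\gamma\le\gamma_t\le Ks$. If $\ell\ge100K/\gamma$, the matrices (16) satisfy $\|T_\ell\cdots T_1\|\le1/2$.*

*Proof.* Let $\|z_0\|=1$ and $z_t=(h_t,v_t)^\top=T_tz_{t-1}$. Put $f_t=-h_{t-1}\sin\phi+v_{t-1}\cos\phi$, so that $v_t=\beta_tf_t$. Then $\|z_{t-1}\|^2-\|z_t\|^2\ge\gamma_tf_t^2$, whence $\sum_t\gamma_tf_t^2\le1$. Direct expansion gives
$$h_{t-1}^2=f_t^2+\cot\phi\,\big(h_{t-1}v_{t-1}-h_tv_t-\gamma_th_tf_t\big).$$
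Sum over $1\le t\le\ell$, using $|h_t|\le1$, $|h_tv_t|\le\frac12$ and Cauchy–Schwarz:
$$\sum_{t=0}^{\ell-1}h_t^2\le\frac1\gamma+\frac{1+\sqrt{\ell Ks}}s\le\frac2\gamma+\sqrt{\frac{\ell K}\gamma}.$$
Also $\sum_{t=0}^{\ell-1}v_t^2\le1+1/\gamma$. Since $\|z_t\|$ is nonincreasing, $\ell\|z_\ell\|^2\le4/\gamma+\sqrt{\ell K/\gamma}\le\ell/4$. ∎

**Lemma 7.** *Let $Z\in\mathbb R^{d\times r}$ have top block $I_r$, and let $q(\sigma_l)\ne0$ for $l\le r$. Let $\Pi$ be the orthogonal projector onto the range of $\Sigma q(\Sigma)Z$, and let $\rho,\tau\ge0$. Suppose that $|Z_{jl}\,q(\sigma_j)/q(\sigma_l)|\le\tau$ whenever $l\le r<j$ and $\sigma_l^2>(1+\rho)\sigma_j^2$. Then for $r<i\le d$,*
$$\sigma_{i-r}^2\big(\Sigma(I-\Pi)\big)\le(1+\rho+d^2\tau^2)\,\sigma_i^2 .$$
*If $\sigma_r^2>(1+\rho)\sigma_i^2$, the term $\rho$ can be dropped from this bound.*

*Proof.* By the Courant–Fischer theorem, it suffices to bound $\|\Sigma v\|^2$ for unit vectors $v\in\ker\Pi$ with $v_j=0$ for $r<j<i$. For such $v$, the equation $Z^\top q(\Sigma)\Sigma v=0$ reads
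$$\sigma_lv_l=-\sum_{j\ge i}Z_{jl}\frac{q(\sigma_j)}{q(\sigma_l)}\,\sigma_jv_j\qquad(l\le r).$$
If $\sigma_l^2>(1+\rho)\sigma_i^2$, this gives $|\sigma_lv_l|\le\tau\sqrt d\,\sigma_i$. These coordinates contribute at most $d^2\tau^2\sigma_i^2$ to $\|\Sigma v\|^2$. The remaining coordinates contribute at most $(1+\rho)\sigma_i^2$. If $\sigma_r^2>(1+\rho)\sigma_i^2$, only the coordinates $j\ge i$ remain, and they contribute at most $\sigma_i^2$. ∎
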